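# A sharp limit on kernel sum-of-squares models of passive systems in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shali and van Waarde identify nonnegative input-output operators with models $u\mapsto\phi(u)^*Q\phi(u)u$, penalizing the operator norm of $Q$. Their results assume a finite-dimensional input space. We determine how far these models reach in continuous time. The inputs range over a ball in the Sobolev space $H^s(0,1)$, $s\in\mathbb N$, that stays away from zero, and the system has Hölder smoothness $\beta\in(0,2]$ on $L_2$. Let $\alpha_*=2s\beta/(2s+1)$. We prove that every feature map with $\|\phi(u)-\phi(v)\|^2=o(\|u-v\|^{\alpha_*})$, uniformly on these inputs, fails to represent some causal, time-invariant, strictly passive system of this smoothness. The bound is attained: on the same inputs, the kernel $\exp(-\|u-v\|^{\alpha_*})$ represents every nonnegative operator of this smoothness exactly, with a bounded nonnegative $Q$. For kernel exponents $\alpha_*<\alpha<2$, the worst-case norm needed for accuracy $\varepsilon$ has order $\varepsilon^{1-\alpha/\alpha_*}$.

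## I. Introduction

Kernel methods make it possible to build physical properties into an identified model while keeping the estimation problem convex [1], [2]. Shali and van Waarde [1] do this for nonnegativity, which is equivalent to passivity for causal operators. Building on the sums of squares of [3], they use models $G_Qu=\phi(u)^*Q\phi(u)u$, where $\phi$ is a feature map and $Q$ is a bounded nonnegative operator. They penalize the operator norm of $Q$ and prove a representer theorem for finite-dimensional input spaces. Continuous-time signals are handled by truncating a Legendre expansion. Causal and port-Hamiltonian variants have since appeared [4], [5].

This leaves open whether the model class still contains the systems of interest once the truncation is removed. Universality theorems [3], [6] give approximation on compact sets, but no bound on $Q$. The exact representations in [6], [7] require finitely many variables, smoothness that grows with their number, and conditions on the zeros. Scalar models with bounded operator norm have been studied from a statistical viewpoint in [8], [9]. We are not aware of an earlier sharp representation result on an infinite-dimensional set of inputs.

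In this paper, we answer the question for a ball of inputs with $s$ derivatives that stays away from zero, and for systems of smoothness $\beta\le2$. The answer depends on the exponent
$$\alpha_*=\frac{2s\beta}{2s+1}.\tag{1}$$
No feature map that is more regular than Hölder continuous of order $\alpha_*/2$ can represent all passive systems of this smoothness. This holds for arbitrary operator-valued kernels, even if $Q$ is not required to be nonnegative. Conversely, a standard radial kernel of exactly the critical regularity represents all of them with nonnegative $Q$, without any strict passivity assumption. Among the kernels tested in [1], the Laplacian kernel therefore suffices precisely when $\beta\ge1+1/(2s)$. The Gaussian and bilinear kernels suffice for no $\beta\le2$.

The number $1+1/(2s)$ is known as the smoothness threshold for efficient estimation of functionals in white noise [10], [11], and that theory motivates our construction. Our problem additionally requires zero bias, a uniform bound, nonnegativity and signal-valued outputs. We borrow the removal of bias by telescoping from [12] and the use of increasing minorants from [13]. The lower bound combines a Fourier argument on codes, in the spirit of [14], with a low-rank splitting of the kind used in [8].

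Section II collects preliminaries and Section III states the problem. Section IV develops rules for combining kernels. We prove the representation theorem in Section V and the lower bound in Section VI. Section VII gives consequences for identification, Section VIII revisits the example of [1], and Section IX concludes.

## II. Notation and preliminaries

All Hilbert spaces are real, and $\mathscr B(\mathcal U,\mathcal W)$ is the space of bounded linear operators from $\mathcal U$ to $\mathcal W$. A possibly nonlinear $G:\mathcal U\to\mathcal U$ is *nonnegative* if $\langle Gu,u\rangle\ge0$ for all $u$. As in [1], a nonnegative linear operator need not be self-adjoint. We write $w^*=\langle w,\cdot\rangle$, $[n]=\{1,\dots,n\}$, and $B(v,r)$ for a closed ball. For kernels, $k'\preceq k$ means that $k-k'$ is positive semidefinite.

Fix a bandwidth $\sigma>0$ and let
$$k_\alpha(u,v)=\exp\big(-(\|u-v\|/\sigma)^\alpha\big),\qquad 0<\alpha\le2.$$
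Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $\alpha,\beta,s,\sigma$.

### A. Signal spaces and smoothness

For $s\in\mathbb N$, we consider the following subset of $L_2=L_2([0,1],\mathbb R)$:
$$\mathcal K_s=\Big\{2+v\ \Big|\ v\in H^s(0,1),\ \sum_{i=0}^s\|v^{(i)}\|\le1\Big\}.$$
Since $|v(t)|\le\|v\|+\|v'\|$, these inputs take values in $[1,3]$.

Let $F$ be a map on a convex open subset of a Hilbert space. For $0<\beta\le1$, let $\|F\|_\beta$ be the sum of $\sup\|F\|$ and the $\beta$-Hölder constant of $F$, and put $\mathsf T_vF(u)=F(v)$. For $1<\beta\le2$, let $\|F\|_\beta$ be the sum of $\sup\|F\|$, $\sup\|F'\|$ and the $(\beta-1)$-Hölder constant of the Fréchet derivative $F'$, and put $\mathsf T_vF(u)=F(v)+F'(v)(u-v)$. In both cases,
$$\|F(u)-\mathsf T_vF(u)\|\le\|F\|_\beta\|u-v\|^\beta.\tag{2}$$
For an input-output operator $G$, the norm $\|G\|_\beta$ is taken on $\{\|u\|<4\}$.

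### B. Passivity and causality

Let $P_\tau$ truncate a signal after time $\tau$. An operator $G$ on $L_2$ is *causal* if $P_\tau G=P_\tau GP_\tau$ for all $\tau$. It is *passive* if $\langle P_\tau u,P_\tau Gu\rangle\ge0$ for all $u,\tau$, and *strictly passive* if $G-cI$ is passive for some $c>0$. It is *time-invariant* if it commutes with delays that pad the signal with zeros. Every passive operator is nonnegative.

### C. Known results

The Gaussian width of a finite set $S$ is $w(S)=\mathbb E\max_{x\in S}|\langle\xi,x\rangle|$, where $\xi$ is standard Gaussian on the span of $S$. For infinite sets, we take the supremum over finite subsets. We will use four facts.

**F1** [15, Theorem 9.1.1]. If $S\subset\mathbb R^d$ is finite and $W$ is an $m\times d$ standard Gaussian matrix, then $\mathbb E\max_{x\in S}\big|\|Wx\|-\sqrt m\|x\|\big|\le Cw(S)$, with $C$ absolute.

**F2** [16, Chapter 5]. A polynomial $p$ of degree at most two in Gaussian variables satisfies $(\mathbb Ep^4)^{1/4}\le3(\mathbb Ep^2)^{1/2}$. Hölder's inequality then gives $(\mathbb Ep^2)^{1/2}\le9\,\mathbb E|p|$.

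**F3** [17, Chapter 2]. For $0<\alpha<2$, we have $k_\alpha(u,v)=\int_0^\infty e^{-t\|u-v\|^2}\pi_\alpha(t)\,dt$. The stable density $\pi_\alpha$ is positive and continuous on $(0,\infty)$, and $t^{1+\alpha/2}\pi_\alpha(t)$ has a positive limit at infinity. Thus $\pi_\alpha(t)\ge ct^{-1-\alpha/2}$ for $t\ge1$.

**F4** [18]. A bounded $1$-Lipschitz function on a Hilbert space can be approximated uniformly within $\varepsilon$ by a $1$-Lipschitz function with a $C/\varepsilon$-Lipschitz gradient, where $C$ is absolute.

## III. Problem formulation

Let $\phi:\mathcal U\to\mathscr B(\mathcal U,\mathcal W)$ be a feature map. Given data $(u_i,y_i)$, $i\in[n]$, and $\gamma>0$, the method of [1] solves
$$\min_{Q\text{ nonnegative}}\ \sum_{i=1}^n\|G_Qu_i-y_i\|^2+\gamma\|Q\|,\qquad G_Qu=\phi(u)^*Q\phi(u)u.\tag{3}$$
A scalar kernel $k(u,v)=\langle\psi(u),\psi(v)\rangle$ is used through the feature map $\phi(u)=\psi(u)\otimes I$.

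Fix $s\in\mathbb N$ and $0<\beta\le2$, and take $\mathcal U=L_2$. We call $\phi$ *exact* if every nonnegative $G$ with $\|G\|_\beta<\infty$ agrees on $\mathcal K_s$ with $G_Q$ for some bounded nonnegative $Q$. The norm needed for accuracy $\varepsilon$ is
$$R_\phi(\varepsilon)=\sup_G\ \inf\Big\{\|Q\|\ \Big|\ Q\text{ nonnegative},\ \sup_{u\in\mathcal K_s}\|G_Qu-Gu\|\le\varepsilon\Big\},$$
where the supremum is over nonnegative $G$ with $\|G\|_\beta\le1$. We measure the regularity of $\phi$ by
$$\omega_\phi(\delta)=\sup\big\{\|\phi(u)-\phi(v)\|^2\ \big|\ u,v\in\mathcal K_s,\ \|u-v\|\le\delta\big\}.$$
For the kernel $k_\alpha$, we have $\omega_\phi(\delta)\le2(\delta/\sigma)^\alpha$.

**Problem 1.** Determine how regular an exact feature map can be, and how fast $R_\phi(\varepsilon)$ must grow beyond that regularity.

We keep the inputs away from zero to avoid an unrelated obstruction. If $\phi$ is continuous at zero, then every $G_Q$ is differentiable there. This already excludes the passive Lipschitz system $y(t)=\max\{u(t),0\}$.

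## IV. Kernels and symbols

This section gives rules for assembling a representation from simpler ones. Let $X\subset\mathcal U$ be finite and let $k$ be a scalar kernel on $X$ with feature map $\psi:X\to\mathcal F$. Following the terminology of [19], we call $F:X\to\mathcal V$ the *symbol* of $R\in\mathscr B(\mathcal F,\mathcal F\otimes\mathcal V)$ if
$$F(u)=(\psi(u)^*\otimes I)R\psi(u),\qquad u\in X.$$
Let $[F]_k$ be the infimum of $\|R\|$ over such $R$. For scalar $F$, let $[F]_k^+$ be the infimum over those that are self-adjoint and nonnegative.

**Lemma 1.** The following hold for both $[\cdot]$ and $[\cdot]^+$.

1. If $k'\preceq ck$, then $[F]_k\le c[F]_{k'}$. In particular, the choice of $\psi$ is immaterial.
2. If $f$ is scalar, then $[fF]_{kk'}\le[f]_k[F]_{k'}$.
3. Let $\mu$ be a $\sigma$-finite measure and $\chi_\theta:X\to\mathbb R$. Suppose that, wherever $\chi_\theta\ne0$, the map $F_\theta$ is the symbol of an operator $R_\theta$ for a kernel $k_\theta$. Assume that $\|R_\theta\|\le M$, that everything depends measurably on $\theta$, and, for $[\cdot]^+$, that $R_\theta$ is self-adjoint and nonnegative. If
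$$k(u,v)=\int\chi_\theta(u)\chi_\theta(v)k_\theta(u,v)\,d\mu$$
is finite, then $F=\int\chi_\theta^2F_\theta\,d\mu$ satisfies $[F]_k\le M$.

*Proof.* For 1), there is an operator $V$ with $V\psi(u)=\psi'(u)$ and $\|V\|^2\le c$. Replace $R'$ by $(V^*\otimes I)R'V$. For 2), take tensor products of the features and of the operators. For 3), use the feature $(\chi_\theta(u)\psi_\theta(u))_\theta$ in the direct integral of the feature spaces, and let $R$ act as $R_\theta$ on each fibre. ∎

In our applications, $R_\theta$ is explicit or takes finitely many values, so measurability is immediate.

We say that a kernel has *order* $\tau$ if it equals $\mathbb E\,e^{-Y\|u-v\|^2}$ for a random variable $Y\ge0$ with $(\mathbb EY^2)^{1/2}\le\tau$. Such kernels equal one on the diagonal, and orders add under products. From now on, let $r_j=2^{-j}/90$ for $j\ge0$.

**Lemma 2.** Let $0<\alpha<2$, $\Gamma\ge1$ and $\tau_j=(\Gamma r_j^{-\beta})^{2/\alpha}$. Suppose that, for all $j\in[J]$, the kernel $k^{(j)}$ has order $C\tau_j$ and $[F_j]_{k^{(j)}}\le Cr_j^\beta$. Then
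$$\Big[\sum_{j=1}^JF_j\Big]_{k_\alpha}\le C'\Gamma,$$
with $C'$ independent of $J$, $X$ and $\Gamma$. The same holds for $[\cdot]^+$.

*Proof.* Let $Y_j$ be the random variable associated with $k^{(j)}$. Add to it an independent variable that is uniform on $[\tau_j,2\tau_j]$. This multiplies the kernel by one with unit diagonal. By Lemma 1.2 with $f=1$, the resulting kernel $\tilde k^{(j)}$ still satisfies $[F_j]_{\tilde k^{(j)}}\le Cr_j^\beta$.

The new random variable has a density that vanishes for $t<\tau_j$. By Markov's inequality, this density is at most
$$\tau_j^{-1}\,\mathbb P(Y_j+2\tau_j\ge t)\le C\tau_jt^{-2}.$$
Hence $k'=\sum_jr_j^\beta\tilde k^{(j)}$ is a mixture of the kernels $e^{-t\|u-v\|^2}$. Its mixing density vanishes for $t<1$ and is at most
$$Ct^{-2}\sum_{j:\,\tau_j\le t}r_j^\beta\tau_j=C\Gamma t^{-2}\sum_{j:\,\tau_j\le t}\tau_j^{1-\alpha/2}\le C\Gamma t^{-1-\alpha/2},$$
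because the last sum is geometric. By F3, $k'\preceq C\Gamma k_\alpha$. Lemma 1.3, with mass $r_j^\beta$ at $j$, gives $[\sum_jF_j]_{k'}\le C$. Now apply Lemma 1.1. ∎

## V. Exact representation of nonnegative operators

We begin with a heuristic that explains the exponent (1). The proofs do not rely on it.

**Example 1.** Let $p_u$ be the density of a noisy observation of $u$, and take $\psi(u)=\sqrt{p_u}$. Multiplication by a function $h$ has the symbol $\int hp_u$. Thus a bounded nonnegative unbiased estimator of $f(u)$ yields a representation of $f$.

White noise of level $\delta$ gives a Gaussian kernel with width of order $\delta$. It allows $u\in\mathcal K_s$ to be located to accuracy $r=\delta^{2s/(2s+1)}$, which leaves a Taylor error $r^\beta$ to be corrected at smaller widths. The kernel $k_\alpha$ assigns weight of order $\delta^\alpha$ to those widths. Equating $\delta^\alpha$ and $r^\beta$ gives $\alpha=\alpha_*$.

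Gaussian noise cannot be used directly, since it gives a nonzero $h\ge0$ a positive mean at every input, whereas the supplied energy may vanish. We use random projections with bounded noise instead.

In this section, $\mathcal U$ is any Hilbert space, $e\in\mathcal U$ is a unit vector, and
$$\mathcal K\subset\{u\mid\|u\|\le3,\ \langle e,u\rangle\ge1\}.\tag{4}$$
The set $\mathcal K_s$ satisfies (4) with $e\equiv1$. For $0<r\le1$, put
$$S_r=\Big\{\frac{u-v}{\max\{r,\|u-v\|\}}\ \Big|\ u,v\in\mathcal K\Big\},\qquad w_r=1+w(S_r).$$
Fix a finite set $X\subset\mathcal K$. The first lemma provides a partition of unity at scale $r$.

**Lemma 3.** There are a kernel $o_r$ of order $Cw_r^2/r^2$, a measure $\nu_r$, functions $\chi_\theta:X\to\mathbb R$ and points $v(\theta)\in X$ such that:

1. $\int\chi_\theta(u)^2\,d\nu_r=1$ for all $u\in X$;
2. $\chi_\theta(u)\ne0$ implies $\|u-v(\theta)\|\le r$;
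3. $\int\chi_\theta(u)\chi_\theta(v)\,d\nu_r\preceq2o_r(u,v)$ as kernels.

*Proof.* Let $W$ be a standard Gaussian matrix from the span of $X$ to $\mathbb R^m$. Let $\mathcal A$ be the event that
$$\big|m^{-1/2}\|Wx\|-\|x\|\big|\le\tfrac12\tag{5}$$
for all $x\in S_r$ formed from pairs in $X$. By F1 and Markov's inequality, we can choose $m\le Cw_r^2$ such that $\mathbb P(\mathcal A^c)\le1/324$.

Fix a smooth even function $\chi$ supported in $(-1/4,1/4)$ with $\int\chi^2=1$. Give $\theta=(W,y)$ the product $\mu$ of the Gaussian measure and Lebesgue measure on $\mathbb R^m$, and define
$$\chi_\theta(u)=\prod_{i=1}^m\chi\big(y_i-(Wu)_i/r\big).$$
Let $\zeta\in\mathbb R^m$ have independent entries with density $|\hat\chi|^2$, where the Fourier transform is unitary. Plancherel's theorem and averaging over $W$ give
$$o_r(u,v):=\int\chi_\theta(u)\chi_\theta(v)\,d\mu=\mathbb E\,e^{i\langle\zeta,W(u-v)\rangle/r}=\mathbb E\,e^{-\|\zeta\|^2\|u-v\|^2/(2r^2)}.$$
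Since $\mathbb E\zeta_1^4<\infty$, this kernel has order $Cm/r^2$.

Let $\nu_r$ be the restriction of $\mu$ to $\mathcal A$, divided by $\mathbb P(\mathcal A)$. Then 1) and 3) hold. If $\chi_\theta(u)\chi_\theta(v)\ne0$, then $\|W(u-v)\|<r\sqrt m/2$. On $\mathcal A$, inequality (5) then forces $\|u-v\|<r$. Thus 2) holds if $v(\theta)$ is the first point, in a fixed ordering of $X$, at which $\chi_\theta$ is nonzero. If there is no such point, take the first point of $X$. ∎

Next, we show that linear maps can be reproduced exactly on each small ball, at a cost that does not depend on the dimension.

**Lemma 4.** There is a kernel $\kappa_r$ of order $Cw_r^2/r^2$ with the following property. For every $v\in X$, the map $x(u)=(u-v)/r$ on $X\cap B(v,r)$ satisfies $[x]_{\kappa_r}<15$.

*Proof.* We represent the two factors in
$$x=(1+\|x\|^2)\cdot\frac{x}{1+\|x\|^2}.$$
Keep the notation of the previous proof. If $p$ is a polynomial of degree at most two in $W$, then F2 and the Cauchy–Schwarz inequality give $\mathbb E(|p|1_{\mathcal A^c})\le\frac12\mathbb E|p|$. Therefore $|\mathbb Ep|\le2\,\mathbb E(|p|1_{\mathcal A})$. By the Hahn–Banach theorem in $L_1(\mathcal A)$, there is a function $\lambda(W)$, vanishing outside $\mathcal A$, such that $|\lambda|\le2$ and $\mathbb E(\lambda p)=\mathbb Ep$ for all these polynomials.

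If $\chi_\theta$ vanishes on all of $X\cap B(v,r)$, put $h(\theta)=0$. Otherwise, put
$$h(\theta)=\lambda(W)\Big(\frac1m\|y-Wv/r\|^2-\int t^2\chi(t)^2dt\Big).$$
Where $h\ne0$, the support of $\chi$ and (5) give $\|y-Wv/r\|\le(\frac14+\frac32)\sqrt m$. Hence $|h|\le7$. Since $\chi$ is even, integration over $y$ yields
$$\int\chi_\theta(u)^2h(\theta)\,d\mu=\frac1m\mathbb E\big(\lambda(W)\|Wx\|^2\big)=\|x\|^2$$
for $u\in X\cap B(v,r)$. Lemma 1.3, with $k_\theta=1$ and $F_\theta=1+h(\theta)$, shows that $[1+\|x\|^2]_{o_r}\le8$.

For the second factor, expanding $e^{2t\langle x,x'\rangle}$ shows that $e^{-t\|x-x'\|^2}$ dominates the kernel with feature map $e^{-t\|x\|^2}(1,\sqrt{2t}\,x)\in\mathbb R\oplus\mathcal U$. For this feature map, the contraction $(a,b)\mapsto(1,0)\otimes b$ has the symbol $\sqrt{2t}\,e^{-2t\|x\|^2}x$. Moreover,
$$\frac{x}{1+\|x\|^2}=\sqrt\pi\int_0^\infty\sqrt{2t}\,e^{-2t\|x\|^2}x\ q(t)\,dt,\qquad q(t)=\sqrt{\frac2{\pi t}}\,e^{-2t}.$$
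Here $q$ is a probability density, so $k'(u,u')=\int e^{-t\|u-u'\|^2/r^2}q(t)\,dt$ has order $C/r^2$. By Lemmas 1.3 and 1.1, $[x/(1+\|x\|^2)]_{k'}\le\sqrt\pi$.

Finally, take $\kappa_r=o_rk'$, which does not depend on $v$. Lemma 1.2 gives $[x]_{\kappa_r}\le8\sqrt\pi<15$. ∎

To preserve nonnegativity, we approximate from below by affine functions. Let
$$\Omega=\{u\mid\|u\|<4,\ \langle e,u\rangle>\tfrac12\},\qquad\rho_j=15r_j,\qquad B_j(v)=B(v,\rho_j).$$

**Lemma 5.** Let $f\ge0$ on $\Omega$ with $\|f\|_\beta\le1$. There are continuous affine functions $p_{j,v}$, for $j\ge0$ and $v\in\mathcal K$, such that $p_{0,v}=0$ and:

1. $0\le f-p_{j,v}\le Cr_j^\beta$ on $B_j(v)$;
2. $p_{j,v'}\ge p_{j-1,v}$ on $B_j(v')$ whenever $j\ge1$ and $B_j(v')\subset B_{j-1}(v)$.

*Proof.* Let $\Lambda=(2^\beta+1)/(2^\beta-1)$ and $q_{j,v}=\mathsf T_vf-\Lambda\rho_j^\beta$ for $j\ge1$. By (2),
$$(\Lambda-1)\rho_j^\beta\le f-q_{j,v}\le(\Lambda+1)\rho_j^\beta=(\Lambda-1)\rho_{j-1}^\beta\quad\text{on }B_j(v).\tag{6}$$
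Put $p_{j,v}=q_{j,v}$ if $q_{j,v}\ge0$ throughout $B_j(v)$, and $p_{j,v}=0$ otherwise.

Statement 2) is clear if $p_{j-1,v}=0$. If not, (6) gives $q_{j,v'}\ge q_{j-1,v}\ge0$ on $B_j(v')$. Then $p_{j,v'}=q_{j,v'}$, and 2) follows.

Statement 1) is clear if $j=0$ or $p_{j,v}=q_{j,v}$. In the remaining case, some $\bar u\in B_j(v)$ has $q_{j,v}(\bar u)<0$, so $f(\bar u)\le(\Lambda+1)\rho_j^\beta$. For $u\in B_j(v)$, the point $2\bar u-u$ lies within $3\rho_j\le1/4$ of $v$, and hence in $\Omega$. Using $f\ge0$ and then (2) at $\bar u$, we find
$$f(u)\le f(u)+f(2\bar u-u)\le2f(\bar u)+2(2\rho_j)^\beta\le Cr_j^\beta.\qquad∎$$

These lemmas lead to our first main result.

**Theorem 1.** Let $\mathcal K$ satisfy (4), let $0<\alpha<2$ and $0<\beta\le2$, and use the kernel $k_\alpha$. For $0<\delta\le1$, put
$$\Gamma(\delta)=\sup_{\delta\le r\le1}r^{\beta-\alpha}w_r^\alpha.$$
For every nonnegative $G$ with $\|G\|_\beta\le1$, there is a nonnegative $Q$ such that
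$$\|Q\|\le C\Gamma(\delta),\qquad\sup_{u\in\mathcal K}\|G_Qu-Gu\|\le C\delta^\beta.\tag{7}$$
If $\Gamma_0=\sup_\delta\Gamma(\delta)$ is finite, then $G=G_Q$ on $\mathcal K$ for a nonnegative $Q$ with $\|Q\|\le C\Gamma_0$.

*Proof.* On $\Omega$, define
$$f(u)=\frac{\langle Gu,u\rangle}{\|u\|^2}\ge0,\qquad z(u)=\frac{Gu-f(u)u}{\langle e,u\rangle}.$$
The product rule gives $\|f\|_\beta+\|z\|_\beta\le C$. Since $\langle z(u),u\rangle=0$,
$$Gu=\big(f(u)I+z(u)e^*-e\,z(u)^*\big)u.\tag{8}$$
If $\delta>r_1$, then $Q=0$ satisfies (7). Otherwise, let $J$ be the largest index with $r_J\ge\delta$. We first prove (7) on a finite set $X\subset\mathcal K$.

Take $p_{j,v}$ from Lemma 5, after rescaling $f$ by a constant. Put $z_{0,v}=0$ and $z_{j,v}=\mathsf T_vz$ for $j\ge1$. Using Lemma 3 at scale $r_j$, define
$$f_j(u)=\int\chi_\theta(u)^2p_{j,v(\theta)}(u)\,d\nu_{r_j},\qquad z_j(u)=\int\chi_\theta(u)^2z_{j,v(\theta)}(u)\,d\nu_{r_j}.$$
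Then $f_0=0$, $z_0=0$, and
$$|f_J-f|+\|z_J-z\|\le C\delta^\beta\quad\text{on }X.\tag{9}$$

Fix $j\in[J]$. Let $\theta$ and $\theta'$ belong to the scales $r_{j-1}$ and $r_j$, and write $v=v(\theta)$ and $v'=v(\theta')$. By Lemma 3.1,
$$f_j-f_{j-1}=\iint\chi_\theta^2\chi_{\theta'}^2\,(p_{j,v'}-p_{j-1,v})\,d\nu_{r_{j-1}}\,d\nu_{r_j}.\tag{10}$$
Only pairs with $\|v-v'\|\le3r_j$ contribute, and for these $B_j(v')\subset B_{j-1}(v)$. By Lemma 5, the affine function $p_{j,v'}-p_{j-1,v}$ takes values in $[0,Cr_j^\beta]$ on $B(v',15r_j)$. In the variable $x=(u-v')/r_j$, it therefore has the form
$$a+\langle\ell,x\rangle,\qquad15\|\ell\|\le a\le Cr_j^\beta.$$
By Lemma 4, the function $\langle\ell,x\rangle$ on $X\cap B(v',r_j)$ is the symbol, for $\kappa_{r_j}$, of an operator $R$ with $\|R\|\le a$. We may replace $R$ by its self-adjoint part. Then $aI+R$ is nonnegative, has norm at most $2a$, and has the symbol $a+\langle\ell,x\rangle$.

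Since $\chi_{\theta'}$ vanishes outside $B(v',r_j)$, Lemma 1.3 applies to (10). By Lemma 3.3 and the Schur product theorem, the resulting kernel is dominated by $4k^{(j)}$, where $k^{(j)}=o_{r_{j-1}}o_{r_j}\kappa_{r_j}$. Thus
$$[f_j-f_{j-1}]^+_{k^{(j)}}\le Cr_j^\beta.$$
Similarly, $z_{j,v'}-z_{j-1,v}$ is bounded by $Cr_j^\beta$ on $B_j(v')$, by (2) and, for $j=1$, the boundedness of $z$. It therefore equals $a+Ax$ with $\|a\|+\|A\|\le Cr_j^\beta$. The same argument, without the nonnegativity requirement, gives $[z_j-z_{j-1}]_{k^{(j)}}\le Cr_j^\beta$.

For $r\in[\delta,1]$, we have $w_r^2/r^2\le(\Gamma(\delta)r^{-\beta})^{2/\alpha}$. Also $\Gamma(\delta)\ge1$. Hence Lemma 2 applies and yields
$$[f_J]^+_{k_\alpha}+[z_J]_{k_\alpha}\le C\Gamma(\delta).$$
Let $R_f$ and $R_z$ be corresponding operators, and put
$$N=R_z(I\otimes e^*),\qquad Q=R_f\otimes I+N-N^*.$$
Then $Q$ is nonnegative, $\|Q\|\le C\Gamma(\delta)$, and $\phi^*Q\phi=f_JI+z_Je^*-e\,z_J^*$ on $X$. By (8) and (9), this proves (7) on $X$, with constants independent of $X$.

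The nonnegative operators with a given norm bound form a compact set in the weak operator topology. Each condition $\|G_Qu-Gu\|\le C\delta^\beta$ is closed in this topology. The finite intersection property therefore gives (7) on $\mathcal K$. If $\Gamma_0<\infty$, intersecting also over $\delta$ gives an exact representation. ∎

**Corollary 1.** On $\mathcal K_s$, the kernel $k_\alpha$ is exact for $0<\alpha\le\alpha_*$, and $R_\phi(0)\le C$. For $\alpha_*<\alpha<2$, we have $R_\phi(\varepsilon)\le C\varepsilon^{1-\alpha/\alpha_*}$ for all small $\varepsilon>0$.

*Proof.* Every $x\in S_r$ satisfies $\|x\|\le1$ and $\|x\|_{H^s}\le2/r$. Its distance from the polynomials of degree less than $2^l$ is at most $C2^{-ls}/r$ [20, Section 5.4]. Splitting its Legendre expansion into dyadic blocks gives
$$w(S_r)\le1+\sum_{l\ge0}2^{l/2}\min\{1,C2^{-ls}/r\}\le Cr^{-1/(2s)}.$$
Thus $\Gamma(\delta)\le C\max\{1,\delta^{\beta(1-\alpha/\alpha_*)}\}$. Both claims follow from Theorem 1, with $C\delta^\beta=\varepsilon$ for the second. ∎

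## VI. Lower bound for arbitrary feature maps

We now show that Corollary 1 cannot be improved by another choice of kernel. Let $\mathcal U=L_2$ and let $\phi$ be any feature map that is bounded on $\mathcal K_s$. Boundedness is automatic if $\omega_\phi(\delta)\to0$, since $\mathcal K_s$ is bounded and convex. Constants in this section may also depend on $\phi$.

Fix a smooth $\eta$ supported in $(0,1)$ with $\|\eta\|=1$. For $m\in\mathbb N$, the signals $e_i(t)=\sqrt{2m}\,\eta(2mt-i+1)$, $i\in[m]$, are orthonormal and have disjoint supports in $(0,1/2)$. Put
$$b=c_0m^{-s},\qquad u_x=2+\frac b{\sqrt m}\sum_{i=1}^mx_ie_i,\qquad x\in\{-1,1\}^m.$$
The $l$th derivative of $u_x-2$ has norm $b(2m)^l\|\eta^{(l)}\|$. Hence $u_x\in\mathcal K_s$ for a sufficiently small $c_0\le1$ that is independent of $m$. Changing one sign moves $u_x$ by $\delta_m=2b/\sqrt m$. By (1),
$$cb^\beta\le\delta_m^{\alpha_*}\le Cb^\beta.\tag{11}$$
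Write $E_m=\omega_\phi(\delta_m)+\delta_m^2$. We first find two well-separated sets of inputs that no model of small norm can distinguish by supplied energy.

**Lemma 6.** There are sets $X_+$ and $X_-$ of signals $u_x$, at distance at least $b$ from each other, such that $n=|X_+|+|X_-|\ge e^{m/8}$, $|X_+|\ge n/2$, and
$$\frac1n\Big|\sum_{u\in X_+}\langle G_Qu,u\rangle-\sum_{u\in X_-}\langle G_Qu,u\rangle\Big|\le CE_m\|Q\|\tag{12}$$
for every bounded $Q$.

*Proof.* Let $a(x)=\phi(u_x)u_x$, so that $\langle G_Qu_x,u_x\rangle=\langle Qa(x),a(x)\rangle$. We have $\|a(x)\|\le C$ and $\|a(x)-a(x^{(i)})\|^2\le CE_m$, where $x^{(i)}$ is $x$ with its $i$th sign changed. Expand $a(x)=\sum_{S\subset[m]}\hat a_S\prod_{i\in S}x_i$. For uniform $x$, Parseval's identity gives
$$\sum_S|S|\,\|\hat a_S\|^2=\frac14\sum_{i=1}^m\mathbb E\|a(x)-a(x^{(i)})\|^2\le CmE_m.$$
Let $V$ be the span of the $\hat a_S$ with $|S|\le m/100$. The entropy bound for binomial sums gives $\dim V\le e^{m/16}$. Write $a=a_1+a_2$, where $a_1$ is the orthogonal projection onto $V$. Then
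$$\mathbb E\|a_2\|^2\le\sum_{|S|>m/100}\|\hat a_S\|^2\le CE_m.$$

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. Greedy selection therefore gives a set $\mathcal C$ of $n\ge e^{m/8}$ points at mutual Hamming distance at least $m/4$. The corresponding signals are at mutual distance at least $b$. Multiplying $\mathcal C$ coordinatewise by a sign vector preserves these distances. By averaging over that vector, we may assume that
$$\frac1n\sum_{x\in\mathcal C}\|a_2(x)\|^2\le CE_m.\tag{13}$$

For independent random signs $\lambda_x$, consider
$$\Delta=\frac1n\sum_{x\in\mathcal C}\lambda_x\big(a_1(x)a(x)^*+a_2(x)a_1(x)^*\big).$$
Its rank is at most $2\dim V$, and its expected squared Hilbert–Schmidt norm is at most $C/n$. For some choice of signs, its trace norm is therefore at most
$$C\sqrt{\dim V/n}\le Ce^{-m/32}\le C\delta_m^2.$$
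After reversing all signs if necessary, at least half are positive. Let $X_\pm=\{u_x\mid x\in\mathcal C,\ \lambda_x=\pm1\}$. The left-hand side of (12) equals
$$\Big|\operatorname{tr}(Q\Delta)+\frac1n\sum_{x\in\mathcal C}\lambda_x\langle Qa_2(x),a_2(x)\rangle\Big|,$$
so (12) follows from (13) and the trace norm bound. ∎

A smooth passive system can nevertheless distinguish these sets. Define the past $u^t\in L_2$ of an input by $u^t(\tau)=u(t-\tau)$ for $\tau\le t$ and $u^t(\tau)=0$ otherwise. For $g:L_2\to\mathbb R$ with $\|g\|_\beta<\infty$ on all of $L_2$, let
$$(H_gu)(t)=g(u^t)\,u(t).\tag{14}$$
This is a resistor whose resistance depends on the past input. It is causal and time-invariant. It is passive if $g\ge0$, and strictly passive if $g\ge1$. Each map $u\mapsto u^t$ is a linear contraction, and multiplication $L_\infty\times L_2\to L_2$ is bounded. Consequently, $\|H_g\|_\beta\le C\|g\|_\beta$.

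**Lemma 7.** There is a function $g\ge0$ with $\|g\|_\beta\le C$ such that $H_gu=0$ on $X_-$ and $\langle H_gu,u\rangle\ge b^\beta/2$ on $X_+$.

*Proof.* If $X_-$ is empty, take $g=b^\beta$. Otherwise, let
$$Z_-=\{u^t\mid u\in X_-,\ 0\le t\le1\},\qquad Z_+=\{v^{t'}\mid v\in X_+,\ \tfrac12\le t'\le1\}.$$
Take one element from each set, and put $d=\|u^t-v^{t'}\|$ and $h=|t-t'|$. On an interval of length $h$, one of these functions vanishes and the other is at least one. Hence $\sqrt h\le d$.

Since $|u|\le3$ and $\|u'\|\le1$, we also have $\|u^t-u^{t'}\|^2\le9h+h$. The difference $u-v$ is supported in $[0,1/2]$, so
$$b\le\|u-v\|=\|u^{t'}-v^{t'}\|\le\sqrt{10h}+d\le5d.$$
Thus $Z_-$ and $Z_+$ are at distance at least $b/5$.

Apply F4 to $\min\{1,\operatorname{dist}(\cdot,Z_-)\}$ with accuracy $b/20$, and call the result $\varrho$. Let $\vartheta:\mathbb R\to[0,1]$ be a fixed smooth function that is zero on $(-\infty,1]$ and one on $[3,\infty)$. Then $g=b^\beta\vartheta(20\varrho/b)$ is zero on $Z_-$ and equals $b^\beta$ on $Z_+$. This gives the claims about $H_g$. Finally, $|g|\le b^\beta$, $\|g'\|\le Cb^{\beta-1}$, and $g'$ is $Cb^{\beta-2}$-Lipschitz. Considering distances below and above $b$ separately gives $\|g\|_\beta\le C$. ∎

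We arrive at our second main result.

**Theorem 2.** Let $s\in\mathbb N$ and $0<\beta\le2$, and let $\phi$ be any feature map.

1. If $\omega_\phi(\delta)=o(\delta^{\alpha_*})$ as $\delta\to0$, then there is a causal, time-invariant, strictly passive $G$ with $\|G\|_\beta<\infty$ such that no bounded $Q$ satisfies $G_Q=G$ on $\mathcal K_s$.
2. If $\omega_\phi(\delta)=O(\delta^\alpha)$ with $\alpha_*<\alpha\le2$, then $R_\phi(\varepsilon)\ge c\varepsilon^{1-\alpha/\alpha_*}$ for all small $\varepsilon>0$. This remains true if the systems are required to be causal, time-invariant and passive, and all bounded $Q$ are allowed.

*Proof.* Let $g_m$ be the function from Lemma 7. With $H_{g_m}$ in place of $G_Q$, the signed average in (12) is at least $b^\beta/4$. Since $\|u\|\le3$ on $\mathcal K_s$, an output error of $b^\beta/24$ changes this average by at most $b^\beta/8$. By (11) and (12),
$$\sup_{u\in\mathcal K_s}\|G_Qu-H_{g_m}u\|\le\frac{b^\beta}{24}\quad\Longrightarrow\quad\|Q\|\ge\frac{c\,\delta_m^{\alpha_*}}{\omega_\phi(\delta_m)+\delta_m^2}.\tag{15}$$

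For 2), choose $C_1$ with $\|H_{g_m}\|_\beta\le C_1$ for all $m$. Take the largest $m$ such that $b^\beta\ge24C_1\varepsilon$. Then $\delta_m^{\alpha_*}$ is comparable to $\varepsilon$, and (15) gives the claim for $G=H_{g_m}/C_1$.

For 1), suppose that $H_g$ has a representation on $\mathcal K_s$ whenever $g\ge1$ and $\|g\|_\beta<\infty$. Taking differences, the same holds for every $g$ in the Banach space $\{\|g\|_\beta<\infty\}$. Let $\mathcal N$ be the closed subspace of those $Q$ for which $G_Q=0$ on $\mathcal K_s$. Sending $g$ to its representing class in $\mathscr B(\mathcal W,\mathcal W)/\mathcal N$ defines a linear map.

This map has a closed graph, because $H_gu$ and $G_Qu$ depend continuously on $g$ and $Q$ for each $u$. It is therefore bounded, so the systems $H_{g_m}$ have representations of uniformly bounded norm. But the right-hand side of (15) tends to infinity, since $\omega_\phi(\delta)=o(\delta^{\alpha_*})$ and $\alpha_*<2$. This is a contradiction. ∎

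Together with Corollary 1, this solves Problem 1.

**Corollary 2.** Let $s\in\mathbb N$ and $0<\alpha,\beta\le2$. On $\mathcal K_s$, the kernel $k_\alpha$ is exact if and only if $\alpha\le\alpha_*$. For $\alpha_*<\alpha<2$ and all small $\varepsilon>0$,
$$c\,\varepsilon^{1-\alpha/\alpha_*}\le R_\phi(\varepsilon)\le C\,\varepsilon^{1-\alpha/\alpha_*}.$$

The choice of the operator norm in [1] is essential for the upper bounds. In Lemma 6, one can instead choose signs for which $n^{-1}\sum_x\lambda_xa(x)a(x)^*$ has Hilbert–Schmidt norm at most $Ce^{-m/16}$. The proof of Theorem 2.2 then shows that, for every bounded feature map and small $\varepsilon$, accuracy $\varepsilon$ requires a Hilbert–Schmidt norm of at least $\exp(c\varepsilon^{-1/(s\beta)})$ in the worst case.

## VII. Computational aspects

For the kernels $k_\alpha$, problem (3) can be solved without truncating the signals. At or below the threshold, Corollary 1 also gives an error bound for its solutions.

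**Corollary 3.** Use $k_\alpha$ with $0<\alpha\le\alpha_*$. Let $G$ be nonnegative with $\|G\|_\beta\le1$, and let $u_i\in\mathcal K_s$ and $y_i=Gu_i$ for $i\in[n]$. Then (3) has a solution given by the semidefinite program of [1, Corollary 2] on the span of the data, which has dimension at most $2n$. Every solution $\hat Q$ satisfies $\|\hat Q\|\le C$ and
$$\|G_{\hat Q}u-Gu\|\le C\Big(\sqrt\gamma+\min_{i\in[n]}\|u-u_i\|^{\alpha/2}\Big),\qquad u\in\mathcal K_s.$$

*Proof.* The cost is lower semicontinuous in the weak operator topology and has bounded sublevel sets. Hence a solution exists. Let $P$ project onto the span of the data. Replacing $Q$ by $(I\otimes P)Q(I\otimes P)$ preserves nonnegativity, does not increase the norm, and replaces $G_Qu_i$ by $PG_Qu_i$. The cost therefore does not increase, and the finite-dimensional results of [1] apply on this span.

By Corollary 1, some feasible $Q$ has zero misfit and norm at most $C$. Comparing costs gives $\|\hat Q\|\le C$ and $\|G_{\hat Q}u_i-y_i\|\le C\sqrt\gamma$. Both $G_{\hat Q}$ and $G$ are then Hölder continuous of order $\alpha/2$ on $\mathcal K_s$ with constant $C$, since $\alpha/2\le\min\{1,\beta\}$. The triangle inequality completes the proof. ∎

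## VIII. Illustrative example

Consider the proof mass actuator used in [1], starting from rest and restricted to the horizon $[0,1]$:
$$2\ddot q+\ddot\theta\cos\theta=\dot\theta^2\sin\theta-q,\qquad2\ddot\theta+\ddot q\cos\theta=u,\qquad y=\dot\theta.$$
Its energy $E=\dot q^2+\dot\theta^2+\dot q\dot\theta\cos\theta+q^2/2$ satisfies $\dot E=uy$ and $E\ge(\dot q^2+\dot\theta^2+q^2)/2$. The input-output operator $G$ is therefore nonnegative, and the state stays in a fixed compact set for $\|u\|<4$.

The mass matrix has determinant $4-\cos^2\theta\ge3$, so the state equation is smooth and affine in $u$. Its first and second variational equations are linear, with coefficients bounded in $L_1$. Grönwall's inequality bounds the first two derivatives of $G$ on $\{\|u\|<4\}$. Thus $G$ has smoothness $\beta=2$.

For $s=1$, the critical exponent is $\alpha_*=4/3$. The Laplacian kernel used in [1] therefore represents this continuous-time system exactly on $\mathcal K_1$. By Corollary 3, after rescaling $G$, the models identified from noise-free data converge to it uniformly there as the inputs become dense and $\gamma\to0$.

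For systems that are only Lipschitz, the critical exponent on the same inputs is $2/3$. The Laplacian, Gaussian and bilinear kernels then each miss a strictly passive resistor of the form (14), whereas $k_{2/3}$ represents every nonnegative Lipschitz operator.

## IX. Conclusion

We determined the greatest regularity that a feature map can have if the models of [1] are to contain all passive systems of smoothness $\beta\le2$ on the Sobolev ball $\mathcal K_s$. The kernel $k_{\alpha_*}$ attains this limit. For $\alpha_*<\alpha<2$, we found the exact order of the norm needed for a given accuracy. The representations hold on the prescribed inputs, which stay away from zero. The models are nonnegative everywhere, but need not be causal. Systems of smoothness $\beta>2$ remain open, since affine minorants no longer give the required accuracy.
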